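# SCOPE: Asymptotically Exact and Efficient Inference in Budget-Constrained Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When pretreatment covariates are costly, a batched trial can use its early batches to decide what to measure later. Husar and Volfovsky (2026) obtain conservative asymptotic coverage for such trials under seven high-level conditions, which cover regression adjustment when the batch size outgrows the number of batches. We introduce Stabilized Control-variate Pooling for Experiments (SCOPE) and strengthen this guarantee in two ways. First, its studentized error is asymptotically standard normal under every acquisition rule and at every batch size, with only second moments of the outcomes. Second, with a suitable rule it attains an efficiency bound for the budget. When total spending is the only constraint, no acquisition rule, mirror-symmetric design and estimator can improve on this bound. Inverse-variance pooling has neither property. With $p$ covariates, adaptive acquisition can push its coverage arbitrarily close to $(1-\alpha)^{p+1}$. Even with oracle knowledge, its worst-case variance ratio to the bound equals the cost of measuring everything divided by the budget.

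## 1 Introduction

An experimenter who pays for each baseline measurement has two linked problems: deciding what to measure, and combining batches in which different things were measured. The DARTS procedure of Husar and Volfovsky (2026) selects covariates from past data, rerandomizes each batch, applies the adjustment of Lin (2013), and pools with estimated inverse-variance weights. Their main inferential result, Theorem 2, gives a $\mathcal N(0,c^{-2})$ limit for the studentized error, with $c^2\ge1$ unspecified. It assumes that the weights are consistent and the accumulated bias is negligible. For $T$ batches of size $n$, they justify the second assumption when $T=o(n)$.

This leaves open whether nominal coverage is available for every acquisition rule and batch size, and how short a valid interval can be at a given budget. We answer both questions, drawing on three lines of work.

**Inference after adaptive sampling.** Pooled estimators can be non-normal in batched bandits (Zhang et al., 2020). Predictable inverse-standard-deviation weights are an established remedy (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021). Li and Zhao (2026) treat rerandomized blocks and adjustment fitted on past data, assuming that the total conditional variance stabilizes. Shen et al. (2026) obtain efficiency under a directional stability condition. Leiner et al. (2026) obtain normality through reweighted variance estimates or self-normalization, and leave efficiency open. Our weights come from an exponential moving average, a familiar device in volatility scaling. They need not estimate any conditional variance consistently. The proof uses a telescoping argument similar to that of Gibbs and Candès (2021).

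**Efficiency with incomplete data.** Our control variates are augmentation terms in the sense of Robins et al. (1994). Berrett (2024) characterizes and attains the efficiency bound for means under a given non-monotone pattern of observed variables. In our setting the pattern is chosen adaptively under a budget, and assignments within a batch are dependent.

**Optimal use of a budget.** Carneiro et al. (2020) select a single covariate set from pre-experimental data. Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) allocate a budget over subsets of variables for linear estimators. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds over adaptive treatment assignment with a given covariate vector. Our bound also ranges over which covariates are observed.

**Contributions.** **First**, we construct adjusted batch estimates that are exactly unbiased (Theorem 1), and a pooled interval with asymptotically exact coverage under any acquisition rule, with a version for continuous monitoring (Theorem 2). **Second**, we attain a variance $V^*(b)$ at budget $b$ per batch (Theorem 3) and prove that it is optimal (Theorem 4). **Third**, we show that inverse-variance pooling can lose coverage, and we find its exact worst-case loss of precision (Propositions 1 and 2).

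## 2 Sequential Randomized Trial

**The trial.** There are $T$ batches of even size $n\ge2$, and $N=nT$. Units $(X,Y(0),Y(1))$, with $X\in\mathbb R^p$, are i.i.d. from $P$ and independent of the past. Outcomes have finite second moments. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

Write $Z$ for treatment, $D=2Z-1$, $Y=Y(Z)$ and $O_S=(Z,X_S,Y)$. For functions of one generic unit, $\mathbb E$ and $\operatorname{Var}$ treat $Z$ as an independent fair coin.

The sets that may be measured form $\mathcal S=\{S\subseteq[p]:|S|\le K\}$, where $1\le K\le p$. Let $\mathcal F_{t-1}$ contain the data and random draws preceding batch $t$, and put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. An *acquisition rule* specifies an $\mathcal F_{t-1}$-measurable distribution $\pi_t$ on $\mathcal S$. A set $S_t\sim\pi_t$ is drawn independently of the new units, and $X_{S_t}$ is measured throughout the batch. Point masses are allowed, so every rule considered by Husar and Volfovsky is included.

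**Rerandomization.** Half of each batch is treated. The assignment law may depend on $\mathcal F_{t-1}$, $S_t$ and the measured covariates $\mathbf X(t)$. It is *mirror-symmetric*: an assignment and its complement are equally likely. For Theorems 2 and 3 we also require a constant $\Lambda\ge1$ with

$$
\mathbb E\Big[\Big(\sum_{i=1}^nD_ix_i\Big)^4\,\Big|\,\mathcal F_{t-1},S_t,\mathbf X(t)\Big]\le\Lambda^2\|x\|^4\qquad\text{for all }x\in\mathbb R^n.\tag{1}
$$

This holds for every design when $n$ is bounded. For the DARTS design, which keeps the best of $\mathcal K$ uniform candidates, it holds at every $n$ with $\Lambda^2=12\mathcal K$ (Appendix A.2).

**Covariate adjustment across batches.** Given a distribution $w$ on $\mathcal S$, a *control variate for $w$* is a family

$$
\nu_S=D\,h_S(X_S)+\sum_{S'\in\mathcal S}w_{S'}\,\phi_{S,S'}(O_{S\cap S'}),\qquad \phi_{S,S'}=-\phi_{S',S},\tag{2}
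$$

where all $h_S$ and $\phi_{S,S'}$ are square integrable. The first term is ordinary covariate adjustment. The second compares a quantity across two kinds of batch that both observe it. By antisymmetry,

$$
\sum_Sw_S\nu_S=D\sum_Sw_Sh_S(X_S),\tag{3}
$$

which has mean zero. Define

$$
V(w)=\inf_\nu\sum_Sw_S\operatorname{Var}(2DY-\nu_S),\qquad V_S=\inf_h\operatorname{Var}\{2DY-Dh(X_S)\}.
$$

Here $V_S$ is the bound of Hahn (1998) for a trial that always measures $S$. Convexity of the variance and (3) give $V(w)\ge V_{[p]}$.

Let $f$ range over indicators of boxes with rational corners, and the constant $1$. Fix an enumeration $\nu^1,\nu^2,\dots$ of all control variates of the following two types, for $A\ne A'$ in $\mathcal S$:

- Type I: $\nu_S=\mathbf 1\{S=A\}\,Df(X_A)$.
- Type II: $\nu_S=(w_{A'}\mathbf 1\{S=A\}-w_A\mathbf 1\{S=A'\})\,\{f(O_{A\cap A'})-m\}$, where $m$ is a centering constant specified below.

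Box indicators span a dense subspace of $L^2$ under every probability law. Finite combinations of this dictionary therefore approach the infimum $V(w)$.

**Algorithm 1 (SCOPE).** For $T\ge3$, set $k=\lceil\log T\rceil$, $\gamma=T^{-3/4}$, $\rho=T^{-1/2}$ and $L=T^{1/8}$. Start from $\eta_1=0\in\mathbb R^k$ and $\hat v_1=1$. For $t=1,\dots,T$:

1. Run batch $t$ and compute its difference in means $d_t$, which is the batch average of $2DY$.
2. For $j\le k$, let $U_{t,j}$ be $\sqrt n$ times the batch average of $\nu^j_{S_t}$, with $w=\pi_t$. For type II, take $m$ to be the average of $f$ over earlier batches that measured all of $A\cap A'$. If there are none, set $U_{t,j}=0$.
3. Set $\hat\tau_t=d_t-\eta_t^\top U_t/\sqrt n$ and $r_t=\sqrt n(\hat\tau_t-\bar d_{t-1})$. Here $\bar d_{t-1}$ is the average of $d_1,\dots,d_{t-1}$, and $\bar d_0=d_1$.
4. Let $\eta_{t+1}$ be the Euclidean projection of $\eta_t+\gamma r_tU_t$ onto $\{\|\eta\|\le k\}$.
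5. Set $\hat v_{t+1}=(1-\rho)\hat v_t+\rho\min(r_t^2,L)$.

**Combining batch estimates.** With weights $a_s=\hat v_s^{-1/2}$, report

$$
\hat\mu_t=\frac{\sum_{s\le t}a_s\hat\tau_s}{\sum_{s\le t}a_s},\qquad \hat\sigma_t=\frac{\sqrt{t/n}}{\sum_{s\le t}a_s}.\tag{4}
$$

**Theorem 1 (Exact unbiasedness after adjustment).** *For all $n$ and $T$, every acquisition rule and every mirror-symmetric design, $\mathbb E_t\hat\tau_t=\tau$. Hence the cumulative estimator $\bar\tau_T=T^{-1}\sum_t\hat\tau_t$ is exactly unbiased.*

Appendix A.1 gives the proof. Theorem 1 of Husar and Volfovsky is the corresponding statement for the unadjusted $d_t$.

**Theorem 2 (Exact validity under any acquisition rule).** *Let $T\to\infty$. The batch size, the dimension $p$, the law $P$, the rule and the design may all vary with $T$. Assume that along the sequence*

- *$Y(0)^2$ and $Y(1)^2$ are uniformly integrable;*
- *$V_{[p]}\ge v_0$ for some constant $v_0>0$;*
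- *condition (1) holds with a fixed $\Lambda$.*

*Then*

$$
\frac{\hat\mu_T-\tau}{\hat\sigma_T}\xrightarrow{d}\mathcal N(0,1).
$$

*Moreover, let $z^*_\alpha$ be the $1-\alpha$ quantile of $\sup_{u\le1}|W(u)|$ for a standard Brownian motion $W$. Then*

$$
\Pr\big(|\hat\mu_t-\tau|\le z^*_\alpha\sqrt{T/t}\;\hat\sigma_t\ \text{ for all }t\le T\big)\to1-\alpha .
$$

The proof is in Appendix A.3. For a fixed $P$, the first two conditions only ask for finite second moments and $V_{[p]}>0$. Batches may be pairs, treatment effects may vary with covariates, and the rule need not converge. Because the theorem holds along arbitrary sequences, coverage is uniform over acquisition rules.

## 3 Variable selection under a budget

### 3.1 Problem formulation

We now fix $p$, $K$ and $P$, with $V_{[p]}>0$. The batch size may still vary arbitrarily with $T$. Measuring $S$ in one batch costs $c(S)=\sum_{j\in S}c_j$, where $c_j\ge0$. For fixed $b>0$, a rule is *feasible* if $\sum_tc(S_t)\le bT$ almost surely. Its realized selection frequencies then lie in

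$$
\mathcal W_b=\Big\{w\ge0:\ \sum_Sw_S=1,\ \sum_Sw_Sc(S)\le b\Big\}.
$$

Our benchmark is

$$
V^*(b)=\inf_{w\in\mathcal W_b}V(w).
$$

For comparison, suppose each batch is analyzed efficiently on its own and the results are pooled with oracle inverse-variance weights. At frequencies $w$, the variance multiplied by $N$ is

$$
H(w)=\Big(\sum_Sw_S/V_S\Big)^{-1}.
$$

Lin's adjustment restricts $h$ to affine functions, so $H(w)$ is an optimistic benchmark for DARTS.

### 3.2 Acquisition rule and variance bound

For finitely supported $\eta$, put

$$
\xi_S(\eta,w)=2DY-\sum_j\eta_j\nu_S^j,\qquad Q(\eta,w)=\sum_Sw_S\operatorname{Var}\xi_S(\eta,w).
$$

The centering constants do not affect $Q$. It is a polynomial in $(\eta,w)$ whose coefficients are covariances of jointly observable quantities.

The *pilot rule* has three steps.

1. Measure each set of size $K$ in $\lceil\sqrt T\rceil$ batches.
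2. Form $\hat Q$ by replacing each covariance in the term for $S$ by its sample version, using the pilot batches of one set containing $S$. Let $(\hat\eta,\hat w)$ minimize $\hat Q$ over $\{\eta\in\mathbb R^k:\|\eta\|\le k\}\times\mathcal W_b$.
3. Use $\pi_t=\hat w$ while the remaining budget is at least $c([p])$. After that, measure nothing.

This rule is feasible once $T$ is large enough to pay for the pilot.

**Theorem 3 (Precision of SCOPE).** *Assume (1) and let $T\to\infty$.*

*(a) Under every rule, $N\hat\sigma_T^2\le T^{-1}\sum_tV_{S_t}+o_p(1)\le V_\emptyset+o_p(1)$.*

*(b) If $T^{-1}\sum_t\|\pi_t-w\|\to0$ in probability for a fixed $w$, then $N\hat\sigma_T^2\le V(w)+o_p(1)$. Also $V(w)\le H(w)$.*

*(c) Under the pilot rule, $N\hat\sigma_T^2\to V^*(b)$ in probability. Both $\sqrt N(\hat\mu_T-\tau)$ and $\sqrt N(\bar\tau_T-\tau)$ converge in law to $\mathcal N(0,V^*(b))$.*

See Appendix A.4. Since $V_\emptyset/N$ is the variance of the difference in means under complete randomization, part (a) shows that no rule makes SCOPE asymptotically worse than that baseline.

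**Lower bound analysis.** Let

$$
\mathcal T=\{\psi\in L^2(O_{[p]}):\ \mathbb E\psi=0,\ \mathbb E[D\psi\mid X]=0\}.
$$

For $\psi\in\mathcal T$, define

$$
\psi_S=\mathbb E[\psi\mid O_S],\qquad \dot\tau(\psi)=\mathbb E[2DY\psi],\qquad J(\psi)=\max_{w\in\mathcal W_b}\sum_Sw_S\,\mathbb E\psi_S^2.
$$

For bounded $\psi$ and small $\theta$, let $P_{\theta\psi}$ give $(X,Y(z))$ the density $1+\theta\psi(z,\cdot)$ relative to its law under $P$. The two arms then share one covariate law, and we couple them independently given $X$. The coupling does not affect the data. The treatment effect under $P_{\theta\psi}$ is $\tau+\theta\dot\tau(\psi)$. We call $P_{\lambda\psi/\sqrt N}$, for fixed $\lambda\in\mathbb R$, a *local alternative*.

**Theorem 4 (Efficiency bound under a budget).** *Suppose one of the following holds:*

1. *$K=p$, with no further condition on $P$;*
2. *each $(X,Y(z))$ has a density bounded away from zero and infinity relative to the product of its one-dimensional marginals;*
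3. *each $(X,Y(z))$ is nondegenerate Gaussian.*

*Then*

$$
V^*(b)=\sup\big\{\dot\tau(\psi)^2/J(\psi):\ \psi\in\mathcal T\text{ bounded},\ J(\psi)>0\big\}.\tag{5}
$$

*The following bounds hold for all feasible rules and all mirror-symmetric designs.*

*(a) At every $n$ and $T$, an estimator unbiased under all laws with finite second moments has variance at least $V^*(b)/N$ under $P$.*

*(b) Let $\ell\ge0$ be a lower semicontinuous, nondecreasing function of $|x|$, and let $\mathsf N\sim\mathcal N(0,1)$. Any estimators $\tilde\mu_T$ satisfy*

$$
\sup_{\psi}\ \sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\lambda\in I}\ \mathbb E_{P_{\lambda\psi/\sqrt N}}\,\ell\big(\sqrt N(\tilde\mu_T-\tau)-\lambda\dot\tau(\psi)\big)\ \ge\ \mathbb E\,\ell\big(\sqrt{V^*(b)}\,\mathsf N\big).
$$

*(c) Suppose an interval has asymptotic coverage at least $1-\alpha$ under every local alternative. If $\sqrt N$ times its length is at most $2z_{\alpha/2}\sqrt v+o_p(1)$ under $P$, then $v\ge V^*(b)$.*

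Appendix A.5 contains the proof. Local alternatives eventually have densities in $[1/2,2]$, so they satisfy the hypotheses of Theorem 2. The interval $\hat\mu_T\pm z_{\alpha/2}\hat\sigma_T$ with the pilot rule therefore attains the bound in (c), including its constant.

### 3.3 Practical considerations

SCOPE can use the DARTS Thompson sampler without computing its selection probabilities. Draw one or more candidate sets from the sampler, include them in $\mathcal F_{t-1}$, and let $\pi_t$ be their empirical distribution. The law of $S_t$ is unchanged, and Theorems 1, 2 and 3(a) apply.

## 4 Comparison with inverse-variance pooling

**Can the DARTS interval be valid under every rule?** It cannot, even with very large batches.

**Proposition 1 (Loss of coverage).** *Fix $K=p\ge1$, $b>0$, $\alpha\in(0,1)$ and $\delta>0$. There are a bounded law with $Y(1)=Y(0)$, a feasible rule and thresholds $n_T^0$ with the following property. Under complete randomization with $n\ge n_T^0$, the inverse-variance interval built from Lin estimates and HC2 variances has limiting coverage at most $(1-\alpha)^{p+1}+\delta$.*

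With 13 covariates, a nominal 95% interval can thus cover less than half the time. The rule, given in Appendix A.6, is adversarial and is not the Thompson sampler. It keeps the total weight random in the limit. Conditions A1–A7 of Husar and Volfovsky do not mention stability of this total, but their martingale argument needs some such hypothesis.

**How much precision does separate analysis of batches lose?** Put $H^*(b)=\min_{w\in\mathcal W_b}H(w)$.

**Proposition 2 (Exact worst-case loss of precision).** *If $K=p$ and $0<b\le c([p])$, then*

$$
\sup_P\frac{H^*(b)}{V^*(b)}=\frac{c([p])}{b},
$$

*where the supremum is over laws with $V_{[p]}>0$. If $K<p$, the supremum is infinite for every $b>0$.*

In the extreme examples of Appendix A.7, some function of the outcome coincides with a function of the covariates. A few measured batches reveal that treatment does not affect it, and all other batches can then adjust for it.

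## 5 Limitations and discussion

### 5.1 Limitations

Theorem 2 allows $p$ to grow, but Theorem 3 fixes $p$ and $P$ and gives no rate. The dictionary, tuning constants and pilot were chosen for the proofs, and we report no simulations. For $K<p$, attainment of $V^*(b)$ needs no extra assumption, but we prove its optimality only in cases 2 and 3 of Theorem 4.

If $\pi_t$ does not settle, our general width guarantee is Theorem 3(a). On a fixed schedule where inverse-variance pooling is valid, its interval may then be shorter. Our monitoring guarantee covers only the planned horizon.

### 5.2 Discussion and future work

Validity under all acquisition rules is compatible with full efficiency under the best one. Formula (5) also identifies the appropriate reward for a covariate set: its information $\mathbb E\psi_S^2$ about a least favorable perturbation, which need not be additive over covariates. Natural next steps are to learn this reward when $p$ grows, and to let a unit's later measurements depend on its earlier ones.

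## A Technical appendices

### A.1 Proof of Theorem 1

Condition on $\mathcal F_{t-1}$ and $S_t=S$. By mirror symmetry, each $Z_i$ is a fair coin given all units of the batch. So the batch average of any integrable $F(O_S)$ has conditional mean $\mathbb EF$.

The estimate $\hat\tau_t$ is the batch average of $2DY-\nu_{S_t}$, where $\nu$ is a bounded, $\mathcal F_{t-1}$-measurable control variate for $\pi_t$. Averaging over $S_t$ and using (3),

$$
\mathbb E_t\hat\tau_t=\mathbb E[2DY]-\sum_S\pi_t(S)\,\mathbb E\nu_S=\tau.\qquad\blacksquare
$$

### A.2 The design condition and moment bounds

Cauchy–Schwarz gives (1) with $\Lambda=n$. A uniform balanced assignment can be generated by a random pairing followed by independent signs. Given the pairing, the fourth moment in (1) is at most

$$
3\Big\{\sum_{\text{pairs }\{i,j\}}(x_i-x_j)^2\Big\}^2\le12\|x\|^4.
$$

If one of $\mathcal K$ uniform candidates is kept, possibly mirrored, its fourth power is at most the sum over all candidates. This gives $\Lambda^2=12\mathcal K$.

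Below, $C$ denotes constants independent of $t,n,T$, and "polylog" means at most $Ck^C$. For a function $F$ of $O_{S_t}$, with batch average $\bar F_t$, put $G_t(F)=\sqrt n(\bar F_t-\mathbb EF)$.

**Lemma 1.** *Condition on $\mathcal F_{t-1}$ and $S_t=S$. Let $F\in L^2(O_S)$ and $g=\mathbb E[DF\mid X_S]$. Then $G_t(F)$ has mean zero, and*

$$
\operatorname{Var}(F-Dg)=\operatorname{Var}F-\mathbb Eg^2\ \le\ \mathbb E\,G_t(F)^2\ \le\ \operatorname{Var}F+(\Lambda-1)\mathbb Eg^2\ \le\ \Lambda\operatorname{Var}F.
$$

*If $|F|\le M$, then $\mathbb E\,G_t(F)^4\le CM^4$. When $g=0$, these conclusions do not require (1).*

*Proof.* Decompose orthogonally

$$
F-\mathbb EF=g_0(X_S)+Dg(X_S)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X_S,Z]=0.
$$

Given the measured covariates and all assignments, the $\varepsilon_i$ are independent and centered. Given the covariates, each $D_i$ is centered. The three batch sums are therefore uncorrelated, and

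$$
\mathbb E\,G_t(F)^2=\mathbb Eg_0^2+\mathbb E\varepsilon^2+n^{-1}\mathbb E\Big(\sum_iD_ig(X_{i,S})\Big)^2.
$$

By (1), the last term lies in $[0,\Lambda\mathbb Eg^2]$. For the fourth moment, apply (1) to the sum involving $g$. The other two sums have bounded, centered terms that are independent or conditionally independent. ∎

Define

$$
y_t=\sqrt n(d_t-\bar d_{t-1}),\qquad y_t^\circ=G_t(2DY),\qquad U^\circ_{t,j}=G_t(\nu^j_{S_t}),\qquad e_t=\sqrt n(\hat\tau_t-\tau).
$$

Then $r_t=y_t-\eta_t^\top U_t$ and $e_t=y_t^\circ-\eta_t^\top U_t$.

Adding $Dg_S(X_S)$ to each $\nu_S$ preserves the form (2). Also, $r_t-e_t$ is predictable for $t\ge2$, and $\mathbb E_te_t=0$. The lower bound in Lemma 1 thus gives

$$
\mathbb E_te_t^2\ge V(\pi_t)\ge v_0\quad(t\ge1),\qquad \mathbb E_tr_t^2\ge\mathbb E_te_t^2\quad(t\ge2).\tag{6}
$$

Let $\Omega_t\in\mathcal F_{t-1}$ be the event that every centering average available in step 2 satisfies $\sqrt n|m-\mathbb Ef|\le k^2$ and, if $t\ge2$, that $\sqrt n|\bar d_{t-1}-\tau|\le k^2$.

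**Lemma 2.** *We have $\Pr(\bigcap_{t\le T}\Omega_t)\to1$ and*

$$
\mathbb E\sum_t\big\{(y_t-y_t^\circ)^2+\|U_t-U_t^\circ\|^2\big\}\le Ck^2.
$$

*Proof.* Type I coordinates of $U_t$ and $U_t^\circ$ agree. Fix a type II coordinate $j$, and call batch $s$ a visit if $S_s\supseteq A\cap A'$. Let $M_l$ be the sum of $G_s(f)$ over the first $l$ visits, or over all visits if fewer occur. Its terms are martingale differences, so Lemma 1 gives $\mathbb EM_l^2\le Cl$. Hence

$$
\mathbb E\sum_{l\le T}(M_l/l)^2\le Ck.
$$

After $l$ visits, the scaled centering error is $M_l/l$. The difference $|U_{t,j}-U^\circ_{t,j}|$ vanishes outside visits. It is at most $|M_1|$ at the first visit, and at most $|M_l|/l$ at visit $l+1$.

The same argument applies to $y_t-y_t^\circ$, with every batch a visit. Summing over at most $k+1$ coordinates proves the moment bound. Markov's inequality gives $\Pr(\bigcup_t\Omega_t^c)\le Ck^2/k^4\to0$. ∎

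On $\Omega_t$, each $U_{t,j}$ is either zero or within $k^2$ of $U^\circ_{t,j}$. By Lemma 1,

$$
\mathbb E_t\|U_t\|^4\le\text{polylog}\qquad\text{on }\Omega_t.\tag{7}
$$

**Lemma 3.** *Let $x_t$ be $e_t$, or $r_t$, or $y_t^\circ-\tilde\eta_t^\top U_t^\circ$ for predictable $\tilde\eta_t$ with $\|\tilde\eta_t\|\le k$.*

*(a) On $\Omega_t$, $\mathbb E_t[x_t^2\mathbf 1\{x_t^2>L\}]\le\delta_T$, for a deterministic $\delta_T\to0$.*

*(b) $\sum_tx_t^2\mathbf 1\{x_t^2>L\}=o_p(T)$.*

*(c) For uniformly bounded predictable $\beta_t$, $\ \sum_t\beta_t(x_t^2-\mathbb E_tx_t^2)=o_p(T)$.*

*Proof.* The term $r_1=0$ needs no argument. Otherwise write $x_t=x_t'+x_t''$ with $x_t''=G_t(2DY\mathbf 1\{|Y|>k\})$. Lemma 1 and uniform integrability give

$$
\mathbb E_t(x_t'')^2\le4\Lambda\,\mathbb E[Y^2\mathbf 1\{|Y|>k\}]\to0.
$$

Lemma 1 and (7) give $\mathbb E_t(x_t')^4\le\text{polylog}$ on $\Omega_t$. Part (a) follows from

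$$
x_t^2\mathbf 1\{x_t^2>L\}\le16(x_t')^4/L+4(x_t'')^2.
$$

Part (b) follows from (a), Lemma 2 and Markov's inequality. For (c), the martingale formed from $\beta_tx_t^2\mathbf 1\{x_t^2\le L\}$ has variance $O(TL^2)=o(T^2)$. Parts (a) and (b) control the remainder. ∎

We use the martingale central limit theorem in the following form (Helland, 1982). Consider a square-integrable martingale difference array satisfying the conditional Lindeberg condition in probability. If the sum of its conditional variances converges in probability to a constant $v$, its sum converges to $\mathcal N(0,v)$. If the first $\lfloor uT\rfloor$ conditional variances sum to $u+o_p(1)$ for each $u\in[0,1]$, its partial-sum process converges weakly to Brownian motion.

### A.3 Proof of Theorem 2

Put $q_t=\min(r_t^2,L)$, so that

$$
\hat v_t=(1-\rho)^{t-1}+\rho\sum_{s<t}(1-\rho)^{t-1-s}q_s\le L.\tag{8}
$$

**The weights are bounded.** Since $\rho L^2=T^{-1/4}$, the Azuma–Hoeffding inequality gives

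$$
\Pr\Big(\Big|\rho\sum_{s<t}(1-\rho)^{t-1-s}(q_s-\mathbb E_sq_s)\Big|>\epsilon\Big)\le2\exp(-2\epsilon^2T^{1/4}).
$$

Take a union bound over $t$, and apply (6), Lemma 2 and Lemma 3(a). Uniformly in $t\le T+1$,

$$
\hat v_t\ge(1-\rho)^{t-1}+\rho\sum_{s=2}^{t-1}(1-\rho)^{t-1-s}V(\pi_s)-o_p(1).\tag{9}
$$

The coefficients on the right sum to at least $1-\rho$. With $\kappa=\min(1,v_0)/2$, the event

$$
\mathcal E=\Big\{\min_{t\le T+1}\hat v_t\ge\kappa\Big\}\cap\bigcap_t\Omega_t
$$

therefore has probability tending to one.

**The recursion stabilizes the quadratic variation.** On $\mathcal E$ we have $\rho|a_s^2q_s-1|\le\rho L/\kappa\to0$. Step 5 of the algorithm then yields

$$
\log\hat v_{s+1}-\log\hat v_s=\log\{1+\rho(a_s^2q_s-1)\}=\rho(a_s^2q_s-1)+O(\rho^2L^2).
$$

Sum over $s\le t$, divide by $\rho$, and use $\kappa\le\hat v_{t+1}\le L$. On $\mathcal E$, whatever the acquisition rule,

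$$
\max_{t\le T}\Big|\sum_{s\le t}a_s^2q_s-t\Big|=O(\rho^{-1}\log T+T\rho L^2)=O(T^{3/4}).\tag{10}
$$

**Passage to conditional variances.** We have

$$
|q_t-e_t^2|\le2\sqrt L\,|r_t-e_t|+e_t^2\mathbf 1\{e_t^2>L\}.
$$

Since $r_t-e_t=y_t-y_t^\circ$, Lemma 2 and Cauchy–Schwarz bound the sum of the first terms by $O_p(k\sqrt{LT})$. Lemma 3(b) handles the second terms. Thus $\sum_t|q_t-e_t^2|=o_p(T)$.

Now apply Lemma 3(c) with $\beta_t=\min(a_t^2,\kappa^{-1})\mathbf 1\{t\le uT\}$. Together with (10), this gives

$$
T^{-1}\sum_{t\le uT}a_t^2\,\mathbb E_te_t^2\xrightarrow{p}u\qquad(0\le u\le1).
$$

**Conclusion.** By Theorem 1, the variables $a_te_t/\sqrt T$ are martingale differences. They are square integrable because $\hat v_t\ge(1-\rho)^T$. On $\mathcal E$, their conditional Lindeberg sum at level $\epsilon$ is at most $\delta_T/\kappa$ once $\kappa\epsilon^2T>L$. Their partial-sum process therefore converges to Brownian motion. By (4),

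$$
T^{-1/2}\sum_{s\le t}a_se_s=\sqrt{t/T}\ \frac{\hat\mu_t-\tau}{\hat\sigma_t}.
$$

Both claims follow by continuous mapping. ∎

### A.4 Proof of Theorem 3

**A general upper bound.** Jensen's inequality and (8) give

$$
N\hat\sigma_T^2=\Big(T^{-1}\sum_t\hat v_t^{-1/2}\Big)^{-2}\le T^{-1}\sum_t\hat v_t\le T^{-1}\sum_tr_t^2+T^{-1/2}.\tag{11}
$$

Next we use the gradient-descent argument of Cesa-Bianchi et al. (1996). For $\|\eta\|\le k$, put $r_t(\eta)=y_t-\eta^\top U_t$. Projection does not increase the distance to $\eta$, so

$$
\begin{aligned}
\|\eta_{t+1}-\eta\|^2-\|\eta_t-\eta\|^2
&\le2\gamma r_t\{r_t(\eta)-r_t\}+\gamma^2r_t^2\|U_t\|^2\\
&\le\gamma r_t(\eta)^2-\gamma r_t^2(1-\gamma\|U_t\|^2).
\end{aligned}
$$

By (7) and Lemma 2, $\max_t\|U_t\|^2=O_p(\sqrt T\,\text{polylog})=o_p(1/\gamma)$. Summing over $t$ gives, simultaneously for all such $\eta$,

$$
(1-o_p(1))\sum_tr_t^2\le\sum_tr_t(\eta)^2+k^2T^{3/4}.\tag{12}
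$$

Let $g_S=\mathbb E[D\xi_S(\eta,w)\mid X_S]$ and define

$$
\tilde Q(\eta,w)=Q(\eta,w)+(\Lambda-1)\sum_Sw_S\,\mathbb Eg_S^2.
$$

This is a polynomial in $(\eta,w)$. Removing $Dg_S$ from $\xi_S$ amounts to using another control variate, so $Q-\sum_Sw_S\mathbb Eg_S^2\ge V(w)$. Hence

$$
\tilde Q(\eta,w)\le Q(\eta,w)+(\Lambda-1)\{Q(\eta,w)-V(w)\}.\tag{13}
$$

Suppose $\eta$ is $\mathcal F_{T_0}$-measurable, where $T_0=O(\sqrt T)$ is deterministic. Put

$$
x_t=y_t^\circ-\eta^\top U_t^\circ=G_t(\xi_{S_t}(\eta,\pi_t)).
$$

Lemma 2 gives $\sum_t\{r_t(\eta)-x_t\}^2=O_p(k^4)$. Lemma 1 and Cauchy–Schwarz give $\sum_{t\le T_0}x_t^2=O_p(k^3T_0)$. For $t>T_0$, Lemma 1 gives $\mathbb E_tx_t^2\le\tilde Q(\eta,\pi_t)$. Combining these facts with Lemma 3(c) and (12),

$$
T^{-1}\sum_tr_t^2\le T^{-1}\sum_{t>T_0}\tilde Q(\eta,\pi_t)+o_p(1),\tag{14}
$$

whenever the average on the right is $O_p(1)$.

**Part (a).** Fix $\epsilon>0$. Choose a finitely supported $\eta$, using only type I elements, with $\operatorname{Var}\xi_S\le V_S+\epsilon$ for every $S$. It is an admissible comparator for all large $T$. Since $\operatorname{Var}(\xi_S-Dg_S)\ge V_S$, we have $\mathbb Eg_S^2\le\epsilon$. Thus

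$$
\tilde Q(\eta,\pi_t)\le\mathbb E_tV_{S_t}+\Lambda\epsilon.
$$

The martingale differences $V_{S_t}-\mathbb E_tV_{S_t}$ are bounded. Apply (11) and (14) with $T_0=0$, and let $\epsilon\downarrow0$. Finally, $V_S\le V_\emptyset$ by definition.

**Part (b).** By (13), some finitely supported $\eta$ has $\tilde Q(\eta,w)\le V(w)+\epsilon$. The polynomial $\tilde Q(\eta,\cdot)$ is Lipschitz on the simplex, so (11) and (14) give the first claim.

For the second, put $\lambda_S=H(w)/V_S$, so that $\sum_Sw_S\lambda_S=1$. Let $h_S^*$ attain $V_S$. In (2), take $h_S=\lambda_Sh_S^*$ and $\phi_{S,S'}=2DY(\lambda_{S'}-\lambda_S)$. Then $2DY-\nu_S=\lambda_S(2DY-Dh_S^*)$, and

$$
V(w)\le\sum_Sw_S\lambda_S^2V_S=H(w).
$$

**Part (c).** Write $V^*=V^*(b)$ and let $T_0$ be the pilot length. The covariance $\operatorname{Var}(2DY)$ enters $Q$ with no factor of $\eta$. Its pilot estimates are consistent: truncate $Y$, apply Lemma 1 to the bounded part, and bound the remainder in $L^1$.

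Each of the other $O(k^2)$ required moments is the mean of a function with bounded second moment. By Lemma 1, its estimate has root mean squared error $O(T^{-1/4})$. These errors enter $\hat Q-Q$ with polylogarithmic coefficients. Thus $\sup|\hat Q-Q|=o_p(1)$ on the search set.

The minimum of $Q$ on that set tends to $V^*$, so $Q(\hat\eta,\hat w)\le V^*+o_p(1)$. Since $V(\hat w)\ge V^*$, inequality (13) gives $\tilde Q(\hat\eta,\hat w)\le V^*+o_p(1)$.

By Doob's maximal inequality, spending through batch $t$ is at most $bt+O_p(\sqrt T)$, uniformly in $t$. So only $O_p(\sqrt T)$ batches are run after the budget cutoff. Each contributes at most polylog to the sum in (14). Therefore

$$
T^{-1}\sum_tr_t^2\le V^*+o_p(1),\qquad N\hat\sigma_T^2\le V^*+o_p(1).\tag{15}
$$

For $t>T_0$ we have $\pi_t\in\mathcal W_b$, so (9) gives $\min_{t\ge T^{3/4}}\hat v_t\ge V^*-o_p(1)$. The earlier weights are at most $\kappa^{-1/2}$ on $\mathcal E$. The equality in (11) then shows $N\hat\sigma_T^2\ge V^*-o_p(1)$. The limit law of $\hat\mu_T$ now follows from Theorem 2.

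Finally, (15) and Lemmas 2 and 3(c) give $T^{-1}\sum_t\mathbb E_te_t^2\le V^*+o_p(1)$. The matching lower bound comes from (6), and the Lindeberg condition from Lemma 3(a). Hence $\sqrt N(\bar\tau_T-\tau)=T^{-1/2}\sum_te_t$ converges to $\mathcal N(0,V^*)$. ∎

### A.5 Proof of Theorem 4

We first prove a converse to (3).

**Lemma 4.** *Let $w$ have full support. Let $\zeta_S\in L^2(O_S)$ satisfy $\sum_Sw_S\zeta_S=Dh(X)$ almost surely.*

*(a) Suppose that, for some $A\in\mathcal S$, $h$ depends only on $X_A$ and each $\zeta_S$ depends only on $O_{S\cap A}$. Then $\zeta$ almost surely equals a control variate for $w$.*

*(b) In each case of Theorem 4, $\zeta$ is an $L^2$ limit of control variates for $w$.*

*Proof.* For (a), take $h_A=h/w_A$ and $\phi_{S,A}=-\phi_{A,S}=\zeta_S/w_A$ for $S\ne A$. Set all other functions in (2) to zero. Then $\nu_S=\zeta_S$ for $S\ne A$, and

$$
\nu_A=\Big(Dh-\sum_{S\ne A}w_S\zeta_S\Big)\Big/w_A=\zeta_A.
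$$

For (b) in case 1, apply (a) with $A=[p]$.

In case 2, let $E_j$ integrate out $x_j$ under its marginal law, and put

$$
\Pi_A=\prod_{j\in A}(\mathrm{Id}-E_j)\prod_{j\notin A}E_j.
$$

The density bounds make these operators bounded on $L^2$. They sum to the identity, and $\Pi_A\zeta_S=0$ unless $A\subseteq S$. For each $A\in\mathcal S$, the family $(\Pi_A\zeta_S)_S$ satisfies (a), with $\Pi_Ah$ in place of $h$. Sum over $A$.

In case 3, project within each arm onto polynomials of degree at most $l$. Conditioning on a Gaussian subvector is self-adjoint and preserves this polynomial space, so it commutes with the projection. The projected $\zeta_S$ is therefore a polynomial in $(x_S,y)$ in each arm. The projected $h$ is a polynomial in $x$, the same in both arms.

By nondegeneracy, the projected identity holds coefficient by coefficient. For each $A\in\mathcal S$, the monomials whose $x$-variables are exactly those in $A$ form a family satisfying (a). Sum over $A$ and let $l\to\infty$. ∎

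**The dual formula.** Define

$$
V^\circ(w)=\sup_{\psi\in\mathcal T}\Big\{2\dot\tau(\psi)-\sum_Sw_S\mathbb E\psi_S^2\Big\}.
$$

For any control variate, (3) gives $\sum_Sw_S\operatorname{Cov}(2DY-\nu_S,\psi_S)=\dot\tau(\psi)$. Completing the square shows $V(w)\ge V^\circ(w)$.

Now let $w$ have full support. Equip families $(\zeta_S)_S$ with the inner product $\sum_Sw_S\mathbb E[\zeta_S\zeta_S']$. Let $\xi^*$ be the projection of $(2DY-\tau)_S$ onto the closure of $\{(\psi_S)_S:\psi\in\mathcal T\}$, and let $\zeta$ be the residual. Then $\|\xi^*\|^2=V^\circ(w)$.

The function $\sum_Sw_S\zeta_S$ has mean zero and is orthogonal to $\mathcal T$, so it equals $Dh(X)$ for some $h$. By Lemma 4(b), $\zeta$ is a limit of control variates. Hence $V(w)\le\|\xi^*\|^2$, and $V(w)=V^\circ(w)$.

Since $b>0$, some $w^+\in\mathcal W_b$ has full support. For $w\in\mathcal W_b$ and $w^\epsilon=(1-\epsilon)w+\epsilon w^+$, rescaling $\psi$ shows

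$$
V(w^\epsilon)=V^\circ(w^\epsilon)\le V^\circ(w)/(1-\epsilon).
$$

Thus $V^*(b)=\inf_{\mathcal W_b}V^\circ$.

The expression defining $V^\circ$ is continuous, affine in $w$ and concave in $\psi$. Both domains are convex and $\mathcal W_b$ is compact. Sion's (1958) minimax theorem therefore exchanges the infimum and supremum:

$$
V^*(b)=\sup_{\psi\in\mathcal T}\{2\dot\tau(\psi)-J(\psi)\}.
$$

Bounded functions are dense in $\mathcal T$, because the projection $F\mapsto F-\mathbb EF-D\,\mathbb E[DF\mid X]$ onto $\mathcal T$ preserves boundedness. Optimizing the scale of $\psi$ proves (5).

**Part (a).** Fix a bounded $\psi\in\mathcal T$ with $J=J(\psi)>0$. The acquisition and assignment kernels cancel from the likelihood ratio of $P_{\theta\psi}$ to $P$. That ratio is

$$
\prod_{t,i}\{1+\theta\psi_{S_t}(O_{ti})\},
$$

where $O_{ti}$ is the record of unit $i$ in batch $t$. The score at zero is $\sqrt N\Delta_T$, with $\Delta_T=T^{-1/2}\sum_tG_t(\psi_{S_t})$.

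Since $\mathbb E[D\psi_S\mid X_S]=0$, Lemma 1 applies with $g=0$. Given $\mathcal F_{t-1}$ and $S_t=S$, the variance of $G_t(\psi_S)$ is exactly $I_S=\mathbb E\psi_S^2$. Feasibility gives

$$
J_T:=T^{-1}\sum_tI_{S_t}\le J\quad\text{almost surely},
$$

so $\mathbb E\Delta_T^2\le J$. The likelihood ratio is a polynomial in $\theta$ with bounded coefficients, so we may differentiate the unbiasedness identity. This gives $\dot\tau(\psi)=\sqrt N\,\mathbb E[(\tilde\mu_T-\tau)\Delta_T]$. Cauchy–Schwarz and (5) prove (a).

**Part (b).** At $\theta=\lambda/\sqrt N$, a Taylor expansion shows that the log likelihood ratio is

$$
\lambda\Delta_T-\lambda^2J_T/2+o_p(1).
$$

Here we use that $N^{-1}\sum_{t,i}\psi_{S_t}(O_{ti})^2-J_T$ is an average of $T$ bounded martingale differences.

The information $J_T$ may remain random. Following Armstrong (2022), we supply extra Gaussian data to raise it to $J$. After the trial, draw $T$ conditionally independent variables

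$$
\Gamma_i\sim\mathcal N\big(\lambda(J-J_T)/T,\ (J-J_T)/T\big).
$$

Every original estimator is still available in this larger experiment. Its log likelihood ratio is $\lambda\Delta_T'-\lambda^2J/2+o_p(1)$, where $\Delta_T'=\Delta_T+\sum_i\Gamma_i$.

Use the filtration that reveals $S_t$ before batch $t$. Under $\lambda=0$, $\Delta_T'$ is then a sum of $2T$ martingale differences. Their conditional variances sum exactly to $J$, and each has fourth moment $O(T^{-2})$. So $\Delta_T'\to\mathcal N(0,J)$ in law, and the experiment is locally asymptotically normal with information $J$.

In such an experiment, the local asymptotic minimax theorem bounds the risk in (b), for a parameter with derivative $\dot\tau(\psi)$, below by $\mathbb E\ell(\dot\tau(\psi)J^{-1/2}\mathsf N)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Take the supremum over $\psi$, using (5) and Fatou's lemma.

**Part (c).** Local asymptotic normality implies contiguity, so the length bound also holds under each local alternative. Apply (b) to the midpoint of the interval, with $\ell(x)=\mathbf 1\{|x|>z_{\alpha/2}\sqrt v+\epsilon\}$. This gives

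$$
\alpha\ge\Pr\big(\sqrt{V^*(b)}\,|\mathsf N|>z_{\alpha/2}\sqrt v+\epsilon\big).
$$

Letting $\epsilon\downarrow0$ yields $v\ge V^*(b)$. ∎

### A.6 Proof of Proposition 1

Let $X_1,\dots,X_p,R$ be independent uniform signs, and set

$$
Y(0)=Y(1)=\sum_{j=1}^p\epsilon^{j-1}X_j+\epsilon^pR.
$$

With $[0]=\emptyset$, we have $V_{[j]}=4\sum_{i=j}^p\epsilon^{2i}$.

Split the trial into stages $0,\dots,p$. Each stage $j\ge1$ has $\lfloor\epsilon T\rfloor$ batches, and stage $0$ has the rest. Stage $j$ measures $[j]$, unless the interval excluded zero at the end of some earlier stage. In that case the stage is *inactive* and measures nothing. Total cost is at most $\epsilon Tp\,c([p])$, so the rule is feasible for small $\epsilon$.

Fix $T$ and let $n\to\infty$. Each batch regression is a correctly specified linear model with independent, bounded errors. The scaled Lin estimate therefore converges to $\mathcal N(0,V_S)$, and $n$ times its HC2 variance converges to $V_S$. The rule's decision boundaries have probability zero in this limit. Coverage thus converges to its value in the Gaussian experiment with known variances. Choose $n_T^0$ so that the difference is at most $1/T$ for all $n\ge n_T^0$.

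In the Gaussian experiment, the statistic after stage $j$ is

$$
\frac{\sum_{i\le j}\sqrt{\omega_i}\,\mathsf N_i}{\big(\sum_{i\le j}\omega_i\big)^{1/2}}.
$$

The $\mathsf N_i$ are independent standard normals, and $\omega_i$ is the stage's fraction of batches divided by its $V_S$. As $T\to\infty$, these weights tend to $(1-p\epsilon)/V_\emptyset$ for stage $0$, to $\epsilon/V_{[j]}\asymp\epsilon^{1-2j}$ for an active stage $j\ge1$, and to $\epsilon/V_\emptyset$ for an inactive stage.

Now let $\epsilon\to0$. Each active stage dominates all earlier ones, and inactive stages become negligible. The final statistic tends almost surely to the first $\mathsf N_j$ with $|\mathsf N_j|>z_{\alpha/2}$, or to $\mathsf N_p$ if there is none. The limiting coverage therefore tends to $(1-\alpha)^{p+1}$. Fix $\epsilon$ small enough. ∎

### A.7 Proof of Proposition 2

Let $K=p$ and $\beta=b/c([p])$. Measuring $[p]$ with probability $\beta$, and nothing otherwise, gives

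$$
H^*(b)\le V_{[p]}/\beta\le V^*(b)/\beta.
$$

For sharpness, take independent signs as in A.6 and set $Y(0)=Y(1)=\prod_jX_j+\epsilon R$, with $0<\epsilon<1$. Then $V_{[p]}=4\epsilon^2$, and $V_S\ge4$ for $S\ne[p]$. Every $w\in\mathcal W_b$ has $w_{[p]}\le\beta$, so

$$
H^*(b)\ge4\epsilon^2/(\beta+\epsilon^2).
$$

On the other hand, $\operatorname{sign}Y=\prod_jX_j$. Take any $w\in\mathcal W_b$ with full support. By Lemma 4(a), $\zeta_S=2D\operatorname{sign}Y$ is a control variate for $w$. It leaves the residual $2D\epsilon R$, so $V^*(b)=4\epsilon^2$. The ratio tends to $1/\beta$ as $\epsilon\to0$.

If $K<p$, set $Y(0)=Y(1)=\sum_j2^jX_j+\epsilon R$. Every $S\in\mathcal S$ omits a covariate, so $V_S\ge16$ and $H^*(b)\ge16$. The outcome determines each covariate, say $X_j=\chi_j(Y)$. Apply Lemma 4(a) to $\zeta_S=2^{j+1}D\chi_j(Y)$ with $A=\{j\}$, and sum over $j$. Again $V^*(b)=4\epsilon^2$, so the ratio is unbounded. ∎
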